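# Nonparametric Factor Analysis without Spectral Theory

Claude

*Autonomous unpublished manuscript*

## Abstract

The identifiability theory of Zheng et al. (2025) rests on one theorem: three conditionally independent measurements, under injectivity conditions, determine a latent variable up to an invertible map. **That theorem cannot be proved at its printed strength, because it is false.** We give an explicit counterexample, and a second one showing that further injectivity assumptions do not repair it. The published proof asserts that a certain operator is bounded, which does not follow from the hypotheses. We prove the full conclusion under an added assumption that is strictly weaker than this boundedness. The proof is an induction on conditional expectations followed by a comparison of moments. It uses no operator inverses, adjoints or spectral decomposition. We also recover the component-wise consequences.

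## 1 Introduction

A latent variable can be interpreted only if the data determine it. For finitely many latent states, three conditionally independent measurements suffice under rank conditions (Kruskal, 1977; Allman et al., 2009). For additive independent noise, characteristic functions give similar guarantees (Kotlarski, 1967). Hu and Schennach (2008) treat continuous latent variables with general noise by replacing rank with injectivity and diagonalizing an operator.

Zheng et al. (2025) follow this route in their Theorem 2. We regard it as their main theorem, since both of their component-wise results start from it. Related statements are used in causal inference and representation learning (Deaner, 2023; Guo et al., 2026; Li et al., 2026). Every argument we know at this level of generality relies on the same diagonalization. Its weak point is that conjugating a bounded operator by an injective one need not give a bounded operator.

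Other work avoids diagonalization. Proximal causal inference uses *bridge functions*, which are observable functions with a prescribed conditional mean (Miao et al., 2018; see Guo et al., 2025, for a comparison). For finite mixtures, Mazaheri et al. (2025) generate latent moments recursively from proxies. That recursion is the closest antecedent of our proof; see also Hsu et al. (2012) and Virk et al. (2026). Newman (2026) proves uniqueness from three or four conditionally independent and identically distributed measurements, using an isometry that depends on the measurements sharing one law.

We first show that the printed theorem fails, so some added hypothesis is unavoidable. We then assume that certain bridges exist and prove identifiability in three short steps. This covers every pair of models for which the boundedness asserted in the published proof holds. It also covers the Gaussian one-factor model, for which that boundedness fails. We know of no earlier counterexample.

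## 2 Preliminary

The data are generated by
$$X=f(Z,\epsilon),$$
where $X\in\mathcal X\subseteq\mathbb R^m$ is observed, $Z\in\mathcal Z\subseteq\mathbb R^n$ is latent, and the noise is arbitrary. A second model has latent variable $\hat Z\in\hat{\mathcal Z}$. Both use the same split $X=(X_A,X_B,X_C)$.

We call the models *equivalent* if
$$(X,\hat Z)\overset{d}{=}(X,h(Z)) \tag{1}$$
for a Borel bijection $h$ between sets of full probability. This says that the models can be realized with the same $X$ and with $\hat Z=h(Z)$. It is the relabeling of conditional laws that the published proof sets out to establish.

**Technical Notations.** Sets and functions are Borel, and dominating measures are $\sigma$-finite. For a bounded function $u$ of the observations, write
$$\bar u(z)=\mathbb E[u(X)\mid Z=z],\qquad \hat u(z)=\mathbb E[u(X)\mid \hat Z=z].$$
The operator $(L_{V|W}\,g)(v)=\int p_{V|W}(v|w)g(w)\,dw$ acts on $\mathcal L^1_{bnd}$, the bounded integrable functions modulo null sets.

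A *test family* is a countable set of bounded real functions whose integrals determine every finite signed measure. Examples are the indicators of rational boxes, and the sines and cosines with rational frequencies.

The main proof uses two textbook facts.

- **(F1)** A finite signed measure on a countable product of compact intervals is determined by the integrals of monomials (Stone–Weierstrass).
- **(F2)** An injective Borel map between standard Borel spaces has a Borel image and a Borel inverse on that image (Lusin–Souslin; Kechris, 1995, Section 15.A).

Appendix A collects the notation.

## 3 Identifiability Theory

Section 3.1 examines the printed assumptions and supplies the missing one. Section 3.2 gives the identifiability results.

### 3.1 Distribution Identifiability

Assumptions 1–5 are those of Zheng et al. (2025). Whenever one is invoked, it is imposed on both models.

**Assumption 1.** Given $Z$, the blocks $X_A,X_B,X_C$ are mutually independent.

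**Assumption 2.** The pair $(X,Z)$ has a density with respect to a product measure. This density, its marginals and its conditionals are bounded.

**Assumption 3.** Both $L_{X_A|Z}$ and $L_{X_B|X_A}$ have trivial kernel.

Applying these operators to $g\,p_Z$ and $u\,p_{X_A}$ shows that, for bounded $g$ and $u$,
$$\mathbb E[g(Z)\mid X_A]=0\ \Longrightarrow\ g(Z)=0\ \text{ a.s.}, \tag{2}$$
$$\mathbb E[u(X_A)\mid X_B]=0\ \Longrightarrow\ u(X_A)=0\ \text{ a.s.} \tag{3}$$

**Assumption 4.** Distinct values of $Z$ give distinct conditional laws of $X_C$.

**Assumption 5.** A known functional $M$ recovers $z$ from $p_{X_A|Z}(\cdot|z)$.

Their Theorem 2 claims that two models satisfying Assumptions 1–4 and sharing the law of $X$ are equivalent. Their Theorem 1, a restatement of Hu and Schennach (2008), adds Assumption 5 and claims that the joint laws coincide. One example contradicts both.

**Theorem 1.** *For $\alpha,\beta\in(0,1)$, consider the density on $[-1,1]^4$ given by*
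$$p_{\alpha,\beta}(x,z)\propto e^{|z|(x_A+x_B+|x_C|)}\,\bigl(1+\alpha\operatorname{sgn}(zx_A)\bigr)\bigl(1+\beta\operatorname{sgn}(zx_C)\bigr). \tag{4}$$
*These models satisfy Assumptions 1–5 with a common $M$. The law of $X$ depends only on $\alpha\beta$, but models with different $\beta$ are not equivalent.*

The proof is in Appendix B.1. For instance, the parameters $(2/3,3/4)$ and $(3/4,2/3)$ give inequivalent models that no amount of data can distinguish.

In (4), the block $X_B$ sees only $|Z|$. It is therefore natural to try requiring that $L_{X_B|Z}$ be injective, as in the formulation used by Deaner (2023). This is still not enough.

**Theorem 2.** *There are two inequivalent models with smooth positive densities on $[0,1]^4$ that satisfy Assumptions 1–4 and share the law of $X$. In both, all operators $L_{X_j|Z}$ and $L_{X_{j'}|X_j}$, for distinct $j,j'\in\{A,B,C\}$, are injective on $L^1$.*

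The proof is in Appendix B.2.

To locate the gap, let $\Lambda_x$ denote multiplication by $p_{X_C|Z}(x|\cdot)$. The published proof applies uniqueness of spectral measures to
$$T_x=L_{X_A|Z}\,\Lambda_x\,L_{X_A|Z}^{-1},$$
which it declares bounded because the densities are bounded. Bounded densities control $\Lambda_x$, but they do not control the inverse.

We replace this assertion by a weaker condition. An *$X_A$-bridge* for a function $g$ of the latent variable is a bounded function $u$ on $\mathcal X_A$ with $\mathbb E[u(X_A)\mid Z]=g(Z)$ a.s. We define $X_B$-bridges in the same way.

**Assumption 6.** There are test families $\mathcal A$ on $\mathcal X_A$ and $\mathcal C$ on $\mathcal X_C$ with the following property. For all $a\in\mathcal A$ and $c_1,\dots,c_k\in\mathcal C$, the product $\bar a\,\bar c_1\cdots\bar c_k$ has an $X_A$-bridge in the first model, and $\hat a\,\hat c_1\cdots\hat c_k$ has one in the second.

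No relation between the two bridges is assumed, and no uniform bound on their size.

**Lemma 1.** *Under Assumptions 1–4, Assumption 6 holds in each of the following cases.*

1. *In both models, every $T_x$ is bounded on its domain in the $L^1$ norm.*
2. *Both latent variables take finitely many values.*
3. *In both models, $X_A=Z+\epsilon_A$ and $X_C=Z+\epsilon_C$, the noises are independent of $Z$, and the characteristic function of $\epsilon_A$ has no zeros.*

*The Gaussian one-factor model falls under case 3 but not case 1.*

The proof is in Appendix B.3, which also treats the $L^2$ norm. This lemma only compares hypotheses. The proofs of the results below do not use it.

### 3.2 Identifiability of Latent Variables

The corrected form of the main theorem is as follows.

**Theorem 3.** *Two models that satisfy Assumptions 1–4 and 6 and share the law of $X$ are equivalent. Under Assumption 5 as well, $h$ is almost surely the identity.*

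The proof is in Appendix B.4. Its central observation is that if $\bar v=\bar u\,\bar c$, then
$$\mathbb E[v(X_A)\mid X_B]=\mathbb E[u(X_A)c(X_C)\mid X_B].$$
This equation involves only observed variables, and by (3) it has at most one bounded solution $v$. The two models must therefore use the same bridges, which turns every moment of $(\bar c(Z))_{c\in\mathcal C}$ into an observable expectation. The scaling and multiplicity of eigenfunctions never arise.

If the bridges run through $X_B$, the added condition is needed for the true model only.

**Theorem 4.** *Let two models satisfy Assumptions 1–4 and share the law of $X$. Suppose that, for some test family $\mathcal C$ on $\mathcal X_C$, every product $\bar c_1\cdots\bar c_k$ with $c_i\in\mathcal C$ has an $X_B$-bridge in the first model. Then the models are equivalent.*

The proof is in Appendix B.5. For example, let $\mathcal Z=\mathbb R$, let $X_B$ be $Z$ plus independent standard Laplace noise, and let each $\bar c$ have two bounded continuous derivatives. Then each product $g$ has the bridge $g-g''$. The other two measurements may be nonlinear and nonadditive.

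Finally, we recover the component-wise conclusions of Zheng et al. (2025, Theorems 3 and 4). Their proofs differentiate $h$, so we state its smoothness explicitly. Let $\mathcal F$ and $\hat{\mathcal F}$ be the supports of the Jacobians of $f$ and $\hat f$ in the latent variable.

**Corollary 1.** *In Theorem 3 or 4, suppose that $h$ can be taken to be a $C^2$ diffeomorphism of $\mathbb R^n$, with inverse $t$. Then $h$ is a permutation composed with invertible maps of single coordinates under either of the following conditions.*

*(i) (Structural variability.) We have $|\hat{\mathcal F}|\le|\mathcal F|$, and each singleton in $\{1,\dots,n\}$ is an intersection of sets $\mathcal F_{i,:}$. For every row $i$, some matrix $\mathrm T$ with the same support as $J_t$ satisfies $\mathbb R^n_{\mathcal F_{i,:}}\mathrm T\subseteq\mathbb R^n_{\hat{\mathcal F}_{i,:}}$.*

*(ii) (Distributional variability.) The models share the law of $(X,U)$ for a discrete $U$. In each model, $U$ is independent of $X$ given the latent variable, and the latent density given $U$ is a positive $C^2$ product density. For some values $U^{(0)},\dots,U^{(2n)}$, write*
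$$r_j(z)=\log\frac{p(z|U^{(j)})}{p(z|U^{(0)})}=\sum_i r_{ji}(z_i).$$
*The $2n$ vectors $(r'_{j1},\dots,r'_{jn},r''_{j1},\dots,r''_{jn})$, $1\le j\le 2n$, are linearly independent at every $z$.*

The proof is in Appendix B.6. It condenses the arguments of Zheng et al. (2025), which build on Zheng et al. (2022) and Hyvärinen et al. (2019).

## 4 Conclusion

Injectivity alone does not identify a continuous latent variable from three measurements. When suitable bridges exist, identifiability has a short elementary proof, and this includes the bounded-operator case that the spectral proof presupposes. Our bridge conditions are sufficient, and we do not claim that they are necessary. An exact characterization of the identifiable models is left open.

## References

Allman, E. S., Matias, C., and Rhodes, J. A. (2009). Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics*, 37.

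Deaner, B. (2023). Controlling for latent confounding with triple proxies. arXiv:2204.13815.

Guo, H., Ghassami, A., Shpitser, I., and Ogburn, E. L. (2026). Functional estimation under proxy-based full-law identification. arXiv:2609.15899.

Guo, H., Ogburn, E. L., and Shpitser, I. (2025). Comparing two proxy methods for causal identification. arXiv:2512.00175.

Hsu, D., Kakade, S. M., and Zhang, T. (2012). A spectral algorithm for learning hidden Markov models. *Journal of Computer and System Sciences*, 78.

Hu, Y. and Schennach, S. M. (2008). Instrumental variable treatment of nonclassical measurement error models. *Econometrica*, 76, 195–216.

Hyvärinen, A., Sasaki, H., and Turner, R. (2019). Nonlinear ICA using auxiliary variables and generalized contrastive learning. *AISTATS*.

Kechris, A. S. (1995). *Classical Descriptive Set Theory*. Springer.

Kotlarski, I. (1967). On characterizing the gamma and the normal distribution. *Pacific Journal of Mathematics*, 20.

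Kruskal, J. B. (1977). Three-way arrays: rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics. *Linear Algebra and its Applications*, 18.

Li, Y., Zheng, Y., Chen, Z., Zhang, K., and Huang, H. (2026). Towards identifiable representations under misspecified structure. arXiv:2609.33273.

Mazaheri, B., Squires, C., and Uhler, C. (2025). Synthetic potential outcomes and causal mixture identifiability. *AISTATS*.

Miao, W., Geng, Z., and Tchetgen Tchetgen, E. J. (2018). Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika*, 105.

Newman, M. (2026). On rigidity of infinite exchangeable sequences. arXiv:2610.18992.

Virk, H., Mazaheri, B., and Wu, Y. (2026). The spectral structure of latent treatment effects. arXiv:2607.10926.

Zheng, Y., Liu, Y., Yao, J., Hu, Y., and Zhang, K. (2025). Nonparametric factor analysis and beyond. *AISTATS*. arXiv:2503.16865.

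Zheng, Y., Ng, I., and Zhang, K. (2022). On the identifiability of nonlinear ICA: sparsity and beyond. *NeurIPS*.

---

# Supplement

## A Summary of Notation

| Symbol | Meaning |
|---|---|
| $\bar u,\ \hat u$ | Conditional mean of $u(X)$ given the latent variable, in the first and second model |
| $\mathcal A,\ \mathcal C$ | Test families on $\mathcal X_A$ and $\mathcal X_C$ |
| $\Lambda_x,\ T_x$ | The multiplication operator and its conjugate from Section 3.1 |
| $J_t$ | Jacobian of $t$ |
| $\operatorname{supp}$ | Positions at which a matrix or matrix function is not identically zero |
| $\mathcal F_{i,:},\ \mathcal F_{:,j}$ | $\{j:(i,j)\in\mathcal F\}$ and $\{i:(i,j)\in\mathcal F\}$ |
| $\mathbb R^n_S$ | Row vectors that vanish outside $S$ |

## B Proofs

### B.1 Proof of Theorem 1

*The models (4) satisfy Assumptions 1–5. The data determine only $\alpha\beta$, while equivalence preserves $\beta$.*

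**Proof.** Each model has the form $X=f(Z,\epsilon)$: apply the three conditional quantile functions to independent uniform noises.

*The observed law.* Adding the values of (4) at $z=w$ and $z=-w$ gives
$$p(x)\propto\bigl(1+\alpha\beta\operatorname{sgn}(x_Ax_C)\bigr)\int_0^1e^{w(x_A+x_B+|x_C|)}\,dw, \tag{5}$$
which depends only on $\alpha\beta$.

*Inequivalence.* We have $|\mathbb E[\operatorname{sgn}X_C\mid Z]|=\beta$ a.s. An invertible relabeling of $Z$ does not change this conditional expectation.

*Assumptions 1 and 2.* For fixed $z$, the density factors over the three blocks. It lies between two positive constants on a bounded box, so its marginals and conditionals do too.

*Assumptions 4 and 5.* Take the conditional density of either $X_A$ or $X_C$ given $Z=z$, in its version that is continuous away from $0$. Its logarithm has slope $|z|$ on $(0,1)$, and its jump at $0$ has sign $\operatorname{sgn}z$. Let $M$ be the product of this slope and this sign. Then $M$ recovers $z$ from either conditional law.

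*Assumption 3.* We use the following fact. If $q$ is integrable on a bounded interval and $\int e^{sw}q(w)\,dw=0$ for almost every $s$ in some interval, then $q=0$ a.e. Indeed, the transform is entire, so it vanishes identically. All moments of $q$ then vanish, and (F1) applies.

Write $p_{X_A|Z}(x|z)=e^{|z|x}(1+\alpha\operatorname{sgn}(zx))/N(z)$. Suppose $L_{X_A|Z}\,g=0$, and put $q=g/N$. Applying the fact on $x>0$ and on $x<0$ gives, for almost every $w\in(0,1)$,
$$(1+\alpha)q(w)+(1-\alpha)q(-w)=0,\qquad (1-\alpha)q(w)+(1+\alpha)q(-w)=0.$$
The determinant is $4\alpha\ne0$, so $g=0$.

Integrating (5) over $x_C$ removes the odd term and leaves
$$p(x_A,x_B)\propto\int_0^1e^{w(x_A+x_B)}\rho(w)\,dw,\qquad \rho(w)=\int_{-1}^1e^{w|y|}\,dy>0.$$
Hence $L_{X_B|X_A}\,g=0$ means that
$$\int_0^1e^{wx_B}\rho(w)\left[\int_{-1}^1e^{wx}\frac{g(x)}{p_{X_A}(x)}\,dx\right]dw=0\quad\text{for a.e. }x_B.$$
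Two applications of the fact give $g=0$. ∎

**Remark.** Taking $M$ to be the mean does not help. On each side of $0$, the mean $\eta(z)=\mathbb E[X_A\mid Z=z]$ has derivative in $|z|$ equal to the conditional variance, which lies between positive constants. Also $\eta(0+)=\alpha/2>0$. The value $\eta(-1)$ has the sign of $(1-\alpha)-(1+\alpha)(1-2/e)$, which is negative for $\alpha\ge2/3$. So $\eta$ is injective for the parameters $(2/3,3/4)$ and $(3/4,2/3)$. Relabeling each latent variable by its own $\eta$ preserves Assumptions 1–4 and makes $X_A$ unbiased in both models.

### B.2 Proof of Theorem 2

*Equivalence can fail with smooth positive densities and three injective measurements.*

**Proof.** Let $(\omega_A,\omega_B,\omega_C)=(1,\sqrt2,\sqrt3)$, and let $V_j$ be the space of polynomials in $e^{\omega_jz}$. Each $V_j$ is dense in $C[0,1]$. For $j\ne j'$, the exponents $k\omega_j+l\omega_{j'}$ are distinct, so multiplication $V_j\otimes V_{j'}\to C[0,1]$ is injective. Gram–Schmidt gives an algebraic basis $e_{j,0}=1,e_{j,1},\dots$ of $V_j$ that is orthonormal in $L^2[0,1]$. Put
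$$\tau(u,v,w)=\int_0^1uvw\,dz.$$

We construct linear bijections $R_j:V_j\to V_j$ with
$$R_j1=1,\qquad R_Ae_{A,1}=2e_{A,1},\qquad \tau(R_Au,R_Bv,R_Cw)=\tau(u,v,w). \tag{6}$$
The method is the classical back-and-forth argument. The first two conditions define injective maps on $\operatorname{span}\{1,e_{A,1}\}$, $\mathbb R1$ and $\mathbb R1$. These preserve $\tau$, because $\int e_{A,1}=0$.

Suppose that injective maps preserving $\tau$ are defined on finite-dimensional subspaces $E_j$, and let $u\in V_A\setminus E_A$. Choose bases $(v_k)$ of $E_B$ and $(w_l)$ of $E_C$. The products $(R_Bv_k)(R_Cw_l)$ are linearly independent, so by density no nontrivial combination of them is orthogonal to $V_A$. The finite linear system
$$\tau(u',R_Bv_k,R_Cw_l)=\tau(u,v_k,w_l)\qquad\text{for all }k,l$$
therefore has an infinite-dimensional affine space of solutions $u'\in V_A$. Choose one outside $R_AE_A$ and set $R_Au=u'$.

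The same step extends any of the three maps or their inverses. Perform these extensions in turn, so that each basis vector eventually enters both the domain and the range of its map. The union of the extensions satisfies (6).

Let $Z$ and $\hat Z$ be uniform on $[0,1]$. Give the measurements, conditionally independently, the densities
$$p_j(x|z)=\sum_{i\ge0}\delta_i\,e_{j,i}(x)\,e_{j,i}(z),\qquad \hat p_j(x|z)=\sum_{i\ge0}\delta_i\,e_{j,i}(x)\,(R_je_{j,i})(z).$$
Here $\delta_0=1$. For $i\ge1$, choose $\delta_i>0$ so small that the $i$-th terms and their partial derivatives of order at most $i$ are bounded by $3^{-i}$. All six kernels are then smooth, take values in $[1/2,3/2]$, and integrate to one in $x$. So Assumptions 1 and 2 hold. Multiplying the three series and integrating over $z$ shows, by (6), that the observed densities agree.

If either kernel for $X_j$ annihilates $g\in L^1$, integration against each $e_{j,i}(x)$ shows that $g$ is orthogonal to $V_j=R_jV_j$. Hence $g=0$. The same integration gives Assumption 4, since $V_C$ separates points.

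In the first model the kernels are symmetric, so $X_j$ is uniform and $L_{Z|X_j}=L_{X_j|Z}$. Thus $L_{X_{j'}|X_j}=L_{X_{j'}|Z}L_{Z|X_j}$ is injective. This operator depends only on the observed law, so it is injective in the second model too.

Finally, the conditional mean of $e_{A,1}(X_A)$ given the latent variable has variance $\delta_1^2$ in the first model and $4\delta_1^2$ in the second. The models are therefore inequivalent. ∎

### B.3 Proof of Lemma 1

*Bounded $T_x$, finite latent spaces, and additive noise each give Assumption 6.*

**Proof.** *Case 1.* Write $L=L_{X_A|Z}$. The norm
$$\|T_x\|=\sup_{g\ne0}\frac{\|L\Lambda_xg\|_1}{\|Lg\|_1}$$
is measurable in $x$, because the supremum can be taken over a countable $L^1$-dense subset of $\mathcal L^1_{bnd}$. Choose sets $D_k\uparrow\mathcal X_C$ of finite measure on each of which this norm is bounded in both models. The indicators of $R\cap D_k$, with $R$ a rational box, form a test family $\mathcal C$. For $c\in\mathcal C$, Fubini's theorem gives
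$$\|L(\bar c\,g)\|_1\le K_c\|Lg\|_1,\qquad K_c=\int c(x)\|T_x\|\,dx<\infty.$$

For bounded $u$, the functional $Lg\mapsto\int u\,L(\bar c\,g)$ is thus bounded in the $L^1$ norm. By Hahn–Banach and $(L^1)^*=L^\infty$, it equals $Lg\mapsto\int v\,Lg$ for some bounded $v$. Equivalently, $\int\bar v\,g=\int\bar u\,\bar c\,g$ for all $g\in\mathcal L^1_{bnd}$, so $\bar v=\bar u\,\bar c$ a.e. Iterating from any test family $\mathcal A$ gives the bridges, and the same argument applies to the second model.

*Case 2.* If $\mathbb E[g(Z)\bar u(Z)]=0$ for all bounded $u$ on $\mathcal X_A$, then $g(Z)=0$ by (2). So $u\mapsto\bar u$ maps onto the finite-dimensional space $L^2(P_Z)$, and every function has a bridge.

*Case 3.* Use sines and cosines for both test families. Every product in Assumption 6 is then a real trigonometric polynomial in $z$. The function $e^{is\cdot z}$ is the conditional mean of $e^{is\cdot X_A}/\mathbb E e^{is\cdot\epsilon_A}$. Linear combinations and real parts give the bridges.

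*The Gaussian model.* Let $X_j=Z+\epsilon_j$, where $Z$ and the three noises are independent with standard normal density $\phi$. Assumptions 1–4 hold, with injectivity following from the Fourier transform, and case 3 applies. For $g_s(z)=e^{isz}\phi(z)$, Gaussian integration gives
$$\|Lg_s\|_1=e^{-s^2/4},\qquad \|L\Lambda_0g_s\|_1=\frac{e^{-s^2/6}}{2\sqrt\pi}.$$
The ratio of the second to the first tends to infinity. Hence the complexification of $T_0$ is unbounded, and so is $T_0$. ∎

**Remark.** The published proof also works at times in $L^2$. If both Assumption 3 and the boundedness of $T_x$ are read in $L^2$, take $\mathcal A$ to consist of indicators of sets of finite measure. The argument of case 1 then gives square-integrable bridges. Implication (3) holds for these, so the next proof applies to them unchanged.

### B.4 Proof of Theorem 3

*Under Assumptions 1–4 and 6, models with the same observed law are equivalent.*

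**Proof.** *Step 1: the models have common bridges.* We show by induction on $k$ that, for $a\in\mathcal A$ and $c_1,\dots,c_k\in\mathcal C$, a single bounded $u$ on $\mathcal X_A$ satisfies
$$\bar u=\bar a\,\bar c_1\cdots\bar c_k\quad\text{and}\quad \hat u=\hat a\,\hat c_1\cdots\hat c_k\qquad\text{a.s.} \tag{7}$$
For $k=0$, take $u=a$. Given such a $u$ and another $c\in\mathcal C$, Assumption 6 provides bounded $v$ and $w$ with $\bar v=\bar u\,\bar c$ and $\hat w=\hat u\,\hat c$. Conditional independence in each model gives
$$\mathbb E[v(X_A)\mid X_B]=\mathbb E[(\bar u\,\bar c)(Z)\mid X_B]=\mathbb E[u(X_A)c(X_C)\mid X_B],$$
$$\mathbb E[w(X_A)\mid X_B]=\mathbb E[(\hat u\,\hat c)(\hat Z)\mid X_B]=\mathbb E[u(X_A)c(X_C)\mid X_B].$$
The outer expressions depend only on the common law of $X$. By (3), $v(X_A)=w(X_A)$ a.s., so $v$ serves in both models.

*Step 2: the moments agree.* Define $\Gamma=(\bar c)_{c\in\mathcal C}$ and $\hat\Gamma=(\hat c)_{c\in\mathcal C}$. Both take values in $\prod_c[-\sup|c|,\sup|c|]$. Fix $a\in\mathcal A$ and a monomial $\mu$, and let $u$ be the corresponding function in (7). For every bounded $\varphi$, conditional independence gives
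$$
\begin{aligned}
\mathbb E\bigl[a(X_A)\,\varphi(X_B,X_C)\,\mu(\Gamma(Z))\bigr]
&=\mathbb E\bigl[u(X_A)\,\varphi(X_B,X_C)\bigr]\\
&=\mathbb E\bigl[a(X_A)\,\varphi(X_B,X_C)\,\mu(\hat\Gamma(\hat Z))\bigr].
\end{aligned}
$$
Since $\mathcal A$ is a test family, the first and last expressions agree for all bounded $a$. By (F1), they then agree for all bounded $\mu$. Hence
$$(X,\Gamma(Z))\overset d=(X,\hat\Gamma(\hat Z)). \tag{8}$$

*Step 3: relabeling.* The maps $\Gamma$ and $\hat\Gamma$ are injective, by Assumption 4 and because $\mathcal C$ is a test family. By (F2), their images and inverses are Borel. By (8), the intersection $I$ of the images has probability one under the common law of $\Gamma(Z)$ and $\hat\Gamma(\hat Z)$. Thus
$$h=\hat\Gamma^{-1}\circ\Gamma:\ \Gamma^{-1}(I)\to\hat\Gamma^{-1}(I)$$
is a Borel bijection between sets of full probability. Applying $\hat\Gamma^{-1}$ to the last coordinate in (8) gives (1).

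By (1), the law of $X_A$ given $Z=z$ equals its law given $\hat Z=h(z)$ for almost every $z$. Under Assumption 5, applying $M$ gives $h(z)=z$. ∎

### B.5 Proof of Theorem 4

*Bridges through $X_B$ in the first model suffice.*

**Proof.** We show by induction that a single bounded $b$ on $\mathcal X_B$ satisfies $\bar b=\bar c_1\cdots\bar c_k$ and $\hat b=\hat c_1\cdots\hat c_k$ a.s. For $k=0$, take $b=1$. Given $b$ and another $c\in\mathcal C$, choose an $X_B$-bridge $v$ with $\bar v=\bar b\,\bar c$. The first model gives
$$\mathbb E[v(X_B)-b(X_B)c(X_C)\mid X_A]=0.$$
In the second model this reads $\mathbb E[(\hat v-\hat b\,\hat c)(\hat Z)\mid X_A]=0$. So $\hat v=\hat b\,\hat c$ by (2), which completes the induction.

Define $\Gamma$ and $\hat\Gamma$ as in B.4. For a monomial $\mu$ with common bridge $b$, and any bounded $\varphi$,
$$\mathbb E[\varphi(X_A,X_C)\,\mu(\Gamma(Z))]=\mathbb E[\varphi(X_A,X_C)\,b(X_B)]=\mathbb E[\varphi(X_A,X_C)\,\mu(\hat\Gamma(\hat Z))].$$
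Now (F1) and Step 3 of B.4 give a bijection $h$ with $(X_A,X_C,\hat Z)\overset d=(X_A,X_C,h(Z))$.

For any bounded $b$ on $\mathcal X_B$, it follows that
$$\mathbb E[\bar b(Z)\mid X_A]=\mathbb E[b(X_B)\mid X_A]=\mathbb E[\hat b(h(Z))\mid X_A].$$
By (2), $\bar b=\hat b\circ h$ a.s. Letting $b$ range over a test family shows that the conditional laws of $X_B$ also correspond under $h$. Assumption 1 then gives (1). ∎

### B.6 Proof of Corollary 1

*Either variability condition makes $h$ component-wise up to a permutation.*

**Proof.** It suffices to show that $\operatorname{supp}J_t$ is the graph of a permutation.

*(i)* Applying the hypothesis on $\mathrm T$ to standard basis vectors gives
$$(j,k)\in\operatorname{supp}J_t\ \Longrightarrow\ \mathcal F_{:,j}\subseteq\hat{\mathcal F}_{:,k}.$$
Since $J_t$ is invertible, its support contains the graph of a permutation $\sigma$. The inclusions $\mathcal F_{:,j}\subseteq\hat{\mathcal F}_{:,\sigma(j)}$ are equalities, because $|\hat{\mathcal F}|\le|\mathcal F|$. If $(j,\sigma(k))\in\operatorname{supp}J_t$, then $\mathcal F_{:,j}\subseteq\mathcal F_{:,k}$. Every set $\mathcal F_{i,:}$ containing $j$ then contains $k$, and the intersection condition forces $k=j$.

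*(ii)* Put $\pi_j(z)=P(U=U^{(j)}\mid Z=z)$, and define $\hat\pi_j$ and $\hat r_j$ for the second model. By conditional independence and (1), both $\pi_j(Z)$ and $\hat\pi_j(h(Z))$ have conditional mean $P(U=U^{(j)}\mid X_A)$ given $X_A$. They agree a.s. by (2). Bayes' rule, positivity and continuity then give $r_j\circ t=\hat r_j$ everywhere.

Each $\hat r_j$ is a sum of functions of one coordinate. Differentiating in coordinates $k\ne l$ yields
$$\sum_i\Bigl(r'_{ji}(t_i)\,\partial_k\partial_lt_i+r''_{ji}(t_i)\,\partial_kt_i\,\partial_lt_i\Bigr)=0,\qquad j=1,\dots,2n.$$
Linear independence forces $\partial_kt_i\,\partial_lt_i=0$. At each point, the invertible matrix $J_t$ therefore has exactly one nonzero entry in each row and column. This pattern is locally constant, hence constant on $\mathbb R^n$. ∎
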